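# All-or-Nothing Hardness of Defending Similarity-Based Link Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who hides a few observed links can subvert link prediction based on local similarity. Zhou, Michalak and Vorobeychik proposed to defend it with a limited number of reliable queries. They modeled the choice of these queries as a Bayesian Stackelberg game and gave two heuristics that treat the damages of deleted links as independent. We study what an efficient algorithm can guarantee in this game.

For each of their nine metrics, under the 0–1 loss with a small prediction threshold, we show that it is NP-hard to distinguish two cases. In the first, making $q^\varepsilon$ of the $q$ queries reliable prevents all damage. In the second, preventing any damage requires $q-q^\varepsilon$ reliable queries. This holds even if the analyst knows the network and the attacker deletes at most two links.

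We then determine what independence is worth against the attacker they derive for symmetric metrics. Suppose that single-link damages are nonnegative and that their sum estimates the true damage within a factor $\kappa$. Then rounding a linear program uses at most $b>1$ times the budget and leaves at most $\kappa b/(b-1)$ times the optimal damage. Assuming the Small Set Expansion Hypothesis and P ≠ NP, this factor is optimal for all $\kappa$ and $b$, already for Common Neighbors with a suitable loss.

**Keywords:** link prediction, adversarial robustness, Stackelberg games, hardness of approximation

## I. Introduction

An analyst who has observed part of a social network often infers the missing relationships from the similarity of node pairs [2]. The people under observation may prefer some relationships to stay hidden, and they can lower a similarity score by concealing the links that support it. In response, the analyst can verify some observations. Since verification is expensive, she must decide which ones.

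Zhou, Michalak and Vorobeychik [1] formalized this decision as a game. The analyst commits to a set of reliable queries, and an attacker with a private target then deletes unprotected links. They proved that computing a Strong Stackelberg Equilibrium is NP-hard, because it is hard to break the attacker's ties in the analyst's favor. They also proposed two heuristics, *IDOpt* and *IDRank*, which add up the damages of individual deletions. In their experiments, a small fraction of reliable queries prevents much of the damage. This leaves open whether an efficient algorithm can always find a good defense when a small one exists.

We show that no such algorithm exists unless P = NP (Theorem 1). Even when $q^\varepsilon$ out of $q$ queries prevent *all* damage, it is NP-hard to prevent *any* damage with fewer than $q-q^\varepsilon$. In the worst case, then, one can hardly improve on verifying everything. The result holds for all nine metrics of [1], under the 0–1 loss with a small threshold. The network is known and the attacker deletes at most two links, so his best response, including tie-breaking, is easy to compute.

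We next ask what can be recovered when damages are nonnegative and independent up to a factor $\kappa$. With $b$ times the budget, an efficient algorithm leaves at most $\kappa b/(b-1)$ times the optimal damage (Theorem 2). Under the Small Set Expansion Hypothesis (SSEH), any smaller factor is NP-hard to achieve (Corollary 1). Improving on $\kappa$ itself is NP-hard without that hypothesis (Proposition 1). In the setting of Theorem 1, attackers who delete one link give $\kappa=1$. Guarantees of this kind therefore disappear exactly when a second deletion is allowed.

Our lower bounds concern worst-case instances and use the tie-breaking rule of [1]. They do not contradict the experiments reported there.

## II. Related Work

Most complexity results on adversarial link prediction concern the attacker. Waniek et al. [3] and Zhou et al. [4] prove that hiding a set of links is NP-hard. Dey and Medya [5] study the parameterized complexity and approximability of this task. For the analyst's problem, we know of no earlier approximation guarantee and no lower bound beyond the exact NP-hardness in [1]. General Bayesian Stackelberg games are hard to approximate [6], but that result concerns mixed commitments with freely chosen payoffs.

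Our first reduction uses two ideas from constraint satisfaction. Clauses with two positive and two negative terms were used by Schaerf [8]. Gaps obtained by forcing a large block of variables to be true appear in the study of Min Ones by Khanna et al. [7]. Our contribution is to realize such constraints exactly, through the attacker's best responses in one fixed network.

Our algorithm applies the threshold rounding that Hayrapetyan et al. [9] used for unbalanced cuts. The matching lower bound starts from Manurangsi's hardness of balanced biclique [11] under the SSEH of Raghavendra and Steurer [10]. Bansal and Khot [12] obtained related bipartite gaps from a variant of the Unique Games Conjecture. We also replicate nodes so that they dominate the budget, as in [13], and use the standard decoding argument for Min-Rep [14].

## III. Similarity-Based Link Prediction

Let the observed graph have $n$ nodes. Write $d(u)$ for the degree of $u$, $N(u,v)$ for the set of common neighbors of $u$ and $v$, and $s=|N(u,v)|$. Table I gives the metrics considered in [1]. A pair with no common neighbor has similarity $0$.

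**Table I. Local similarity metrics.**

| Symmetric | $\mathsf{Sim}(u,v)$ | Asymmetric | $\mathsf{Sim}(u,v)$ |
|---|---|---|---|
| Common Neighbors (CN) | $s$ | Salton | $s/\sqrt{d(u)d(v)}$ |
| Adamic–Adar | $\sum_{w\in N(u,v)}1/\log d(w)$ | Hub Promoted | $s/\min(d(u),d(v))$ |
| Resource Allocation | $\sum_{w\in N(u,v)}1/d(w)$ | Hub Depressed | $s/\max(d(u),d(v))$ |
| Jaccard | $s/(d(u)+d(v)-s)$ | Leicht–Holme–Newman | $s/(d(u)d(v))$ |
| Sørensen | $2s/(d(u)+d(v))$ | | |

We use two properties that are immediate from the formulas.

- **(P1)** A pair with a common neighbor has similarity at least $1/n^2$.
- **(P2)** For a fixed set of common neighbors, the similarity does not increase when degrees increase.

## IV. Robust Link Prediction Model

### A. Defense and Attack Models

We recall the model of [1]. The analyst makes a set $Q$ of $q$ node-pair queries, and the links among them form the observed graph. She has a set $H_D$ of target pairs outside $Q$. Her loss is a sum over $H_D$, where each term depends on the similarity of the pair and on whether it is a true link. She *protects* a set $S\subseteq Q$ by making these queries reliable, and her budget is $k_D$.

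The attacker has a target $H_A=(V_1,V_2)$. He sees $S$ and deletes unprotected links so as to minimize $\mathsf{Sim}(V_1,V_2)$. As in [1, Section VI-B], he may delete up to $k_A=|N(V_1,V_2)|$ links.

For $w\in N(V_1,V_2)$, the links $V_1w$ and $V_2w$ form a *tuple*. Restoring a deleted link outside the tuples does not change the common neighbors of $H_A$. By (P2), some best response therefore deletes only tuple links.

### B. Bayesian Stackelberg Game Formulation

The analyst's prior is a list of $K$ samples, each consisting of a network and an attacker's target. Let $D_i(A)$ be the increase in her loss when the links $A$ are deleted in sample $i$. Let $B_i(S)$ be the set of the attacker's best responses. In a Strong Stackelberg Equilibrium, ties are broken in the analyst's favor, so she minimizes the *residual damage*

$$\Delta(S)=\frac1K\sum_{i=1}^K\ \min_{A\in B_i(S)}D_i(A).$$

Let $\mathrm{OPT}=\min_{|S|\le k_D}\Delta(S)$. The *damage prevention ratio* of [1] is

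$$\mathsf{DPR}(S)=1-\Delta(S)/\Delta(\emptyset).$$

The network is *known* if it is the same in all samples. A game is *positive* if every pair in $H_D$ is always a true link. The loss of a pair is then a nonincreasing function $l$ of its similarity. We consider two losses in particular:

- The *threshold loss* is the 0–1 loss with threshold $\theta=1/n^2$. By (P1), it counts the pairs of $H_D$ that have no common neighbor.
- The *exponential loss*, used in the experiments of [1], is $l(s)=e^{-\beta(s-\theta)}$.

## V. Complexity

Protecting one link of a tuple forces the attacker to delete the other. We use this effect to make every useful defense either encode a satisfying assignment or protect almost the whole network.

**Theorem 1.** *Fix $\varepsilon\in(0,1/2)$ and a metric from Table I. Consider positive games on a known network, with the threshold loss and $k_A\le2$. It is NP-hard to distinguish the following cases:*

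1. *Some $S$ with $|S|\le q^\varepsilon$ has $\mathsf{DPR}(S)=1$.*
2. *Every $S$ with $|S|<q-q^\varepsilon$ has $\mathsf{DPR}(S)\le0$.*

*Proof.* We reduce from the satisfiability of a 3-CNF formula $\varphi$.

A *gate* $(v;w,w';u)$ is a 4-cycle $v,w,u,w'$. Its first and second *inputs* are $vw$ and $vw'$, and its first and second *outputs* are $uw$ and $uw'$. We call $w$ and $w'$ its *middle nodes*. Some links will be marked *fragile* and others *forbidden*; they play the roles of true and false. A set $S$ *satisfies* a gate if the following implication holds:

$$\text{each input is fragile or in }S\quad\Longrightarrow\quad\text{some output is in }S.$$

**Step 1: rules.** Introduce a separate Boolean variable for each literal of $\varphi$, a variable $y_C$ for each clause $C$, and a variable $g$. Take the rule $\top\wedge\top\Rightarrow g\vee\bot$. For each pair of complementary literals, take the rule $x\wedge\bar x\Rightarrow\bot\vee\bot$. For each clause $C=\ell_1\vee\ell_2\vee\ell_3$, take

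$$g\wedge\top\Rightarrow \ell_1\vee y_C,\qquad y_C\wedge\top\Rightarrow \ell_2\vee\ell_3 .$$

These rules can all be satisfied if and only if $\varphi$ is satisfiable.

For each rule, create a gate on four new nodes. Label its inputs by the left-hand terms and its outputs by the right-hand terms, in order. Links labeled $\top$ are fragile, and links labeled $\bot$ are forbidden. The gate of the first rule is the *root*.

**Step 2: wires.** Consider every output $z_0z_1$ and input $z_4z_5$ from Step 1 that are labeled by the same variable. They lie in different gates. Add new nodes $z_2,z_3,t_0,\dots,t_3$ and the path $z_1z_2z_3z_4$. For $j=0,\dots,3$, add a fragile link $z_jt_j$ and a forbidden link $z_{j+2}t_j$. The *wire* consists of the four gates

$$(z_j;\,z_{j+1},t_j;\,z_{j+2}),\qquad j=0,\dots,3 .$$

**Step 3: alarms.** Each forbidden link is an output of one gate. Write it as $vw$, where $w$ is a middle node of that gate. Distinct forbidden links have distinct nodes $w$.

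Add one hub $h$. For each forbidden link $vw$, add new nodes $u,w',p$, unmarked links $uw,uw',hu,hp$, and fragile links $vw',wp,w'p$. These form three gates,

$$(v;w,w';u),\qquad (w;u,p;h),\qquad (w';u,p;h).$$

We call $hu$ and $hp$ *alarms*. Finally, attach $M$ new *leaves* to $h$ by fragile links.

**Step 4: targets.** For each gate $(v;w,w';u)$, there is one sample with attacker's target $(v,u)$. For each alarm $hy$ and each leaf $z$, there is one sample with target $(y,z)$.

A *demand* is either a single fragile link or the pair of outputs of a gate. Each demand consists of the links from some node $c$ to a set $T$ of one or two nodes. For each demand, add a *witness* node $\omega$ adjacent exactly to $T$, and put $(c,\omega)$ in $H_D$. For the $M$ leaf links, take $T=\{h\}$ and use one shared witness.

Let $Q$ be the set of all links constructed. The target pairs of both players are true links outside $Q$. The number $q_0$ of links other than leaf links does not depend on $M$. We take $M=q_0^{\lceil1/\varepsilon\rceil}$, so that $q_0\le q^\varepsilon$ and $M\ge q-q^\varepsilon$. The construction takes polynomial time.

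Since $N(c,\omega)=T$, the damage of a deleted set $A$ is at least the number of demands contained in $A$. Equality holds if $A$ contains no link at a witness.

**Claim 1.** *The target of a gate $(v;w,w';u)$ has $N(v,u)=\{w,w'\}$, and each leaf target has $N(y,z)=\{h\}$. The only demands within a gate are its fragile inputs and its own output pair.*

Each node created in Step 2 or Step 3 has at most one neighbor from earlier steps, and neither step joins two older nodes. So neither step changes the common neighbors of an older pair. Apart from the witnesses, it suffices to check each target at the end of its own step.

- For Step 1, the gates are disjoint 4-cycles.
- For Step 2, each target contains $z_2$ or $z_3$. Their neighborhoods are $\{z_1,z_3,t_0,t_2\}$ and $\{z_2,z_4,t_1,t_3\}$. The node $t_j$ is adjacent only to $z_j$ and $z_{j+2}$, and $z_1$ is not adjacent to $z_4$. Hence $N(z_j,z_{j+2})=\{z_{j+1},t_j\}$.
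- For Step 3, the neighborhoods of $u$ and $w'$ are $\{w,w',h\}$ and $\{v,u,p\}$. The hub is adjacent only to the leaves and to the pairs $u,p$, and $w$ is adjacent to just one such pair. Hence $N(v,u)=\{w,w'\}$ and $N(w,h)=N(w',h)=\{u,p\}$. A leaf is adjacent only to $h$.

A witness is a common neighbor only of the middle pair of a gate, and no middle pair is an attacker's target. Indeed, the only target inside a gate of Step 1 is its other diagonal. The nodes $t_j$ and the nodes $w'$ of Step 3 occur in targets only with $h$. The nodes $p$ occur only with leaves. This proves the first assertion.

No output is fragile, so the one-link demands in a gate are its fragile inputs. A two-link demand is a path whose ends form a middle pair. It cannot be a tuple of a gate, since the ends of a tuple form a target. It cannot be the input pair of a gate either. That pair contains a fragile link unless the gate belongs to a rule $x\wedge\bar x\Rightarrow\bot\vee\bot$. In that case it lies within a cycle of Step 1, whereas all later output pairs involve new nodes. This proves Claim 1.

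**Claim 2.** *If $S$ does not satisfy a gate, then the sample of that gate has damage at least $1$. If $S$ satisfies the gate and contains its fragile inputs, then the damage is $0$.*

Suppose that the gate is not satisfied. Both outputs are unprotected, so the attacker can reach similarity $0$. By (P1), every best response breaks both tuples. Each input is protected or fragile, so he deletes a fragile input or both outputs. Either choice contains a demand.

Now suppose that $S$ satisfies the gate and contains its fragile inputs. If one tuple is fully protected, then some best response consists of unprotected links of the other tuple. By Claim 1, it contains no demand.

If neither tuple is fully protected, then some input is unprotected, since otherwise $S$ would contain both inputs and an output. Deleting this input and an unprotected link of the other tuple gives similarity $0$. This set contains no fragile link and is not the output pair, so its damage is $0$. This proves Claim 2.

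**The undefended game.** The empty set does not satisfy the root, and deleting the root's two outputs causes damage exactly $1$. In every other gate the first input is not fragile, so the attacker can delete the first input and the second output without damage. For a leaf target he can delete the alarm without damage. Hence $\Delta(\emptyset)=1/K$. Damages are nonnegative integers, so $\mathsf{DPR}(S)>0$ only if every sample has damage $0$.

**If $\varphi$ is satisfiable,** fix an assignment that satisfies the rules. Let $S$ consist of:

- all fragile links except the leaf links;
- the links of Step 1 labeled by true variables;
- the paths $z_1z_2z_3z_4$ in the wires of true variables.

The gates of Step 1 are satisfied because the rules hold. Each gate in the wire of a true variable has its first output in $S$. Each remaining gate has a first input that is neither fragile nor in $S$. By Claim 2, no gate causes damage. No alarm is protected, so no leaf target causes damage. Thus $\mathsf{DPR}(S)=1$ and $|S|\le q_0\le q^\varepsilon$.

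**If $\varphi$ is unsatisfiable,** let $\mathsf{DPR}(S)>0$. By Claim 2, $S$ satisfies every gate.

Suppose that $S$ contains no forbidden link. Call a variable true if $S$ contains an output of Step 1 with that label. The four gates of a wire carry membership in $S$ from $z_0z_1$ to $z_4z_5$. So $S$ contains every input labeled by a true variable. Whenever the left side of a rule holds, $S$ therefore contains an output of its gate. That output is not forbidden, so its label is a true variable. All rules hold, a contradiction.

Hence $S$ contains a forbidden link $vw$. By the gates of Step 3, it contains $uw$ or $uw'$, and then an alarm $hy$. If some leaf link $hz$ were unprotected, the attacker with target $(y,z)$ would have to delete it, causing damage. So $S$ contains all $M\ge q-q^\varepsilon$ leaf links. ∎

The same instances give a gap of $1-o(1)$ versus $o(1)$ for the exponential loss with $\beta=n^3$. After scaling to $l(0)=1$, this loss is within $e^{-n}$ of the threshold loss on each pair. Moreover, $K$ and $|H_D|$ are at most $n^2$, and the sets $B_i(S)$ do not depend on the loss. We treat constant $\beta$ below.

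## VI. Solution Approach and Its Limits

In the instances of Theorem 1, every tuple contains a link whose deletion alone is harmless. An estimate built from single deletions thus sees no damage to prevent. We now consider games in which that estimate is informative.

### A. Independent Damage Approximation

A *transversal* for $S$ consists of one unprotected link from each tuple that has such a link. These are the attacks derived in [1] for symmetric metrics. For a tuple link $e$ of sample $i$, let $c^i_e=D_i(\{e\})$, and let $C_i(A)=\sum_{e\in A}c^i_e$.

**Definition 1.** A game is *$\kappa$-independent* if the following hold.

1. For every $S$, the value $\Delta(S)$ is unchanged when each $B_i(S)$ is replaced by the set of transversals for $S$.
2. All $c^i_e$ are nonnegative, and there is an $\alpha>0$ such that $\alpha C_i(A)\le D_i(A)\le\alpha\kappa C_i(A)$ for all samples $i$ and all transversals $A$.

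Condition 1 holds in every positive CN game. There, every transversal is a best response, every best response contains a transversal, and further deletions cannot lower the loss.

Positive games with $k_A=1$ and the threshold loss are $1$-independent for all nine metrics. If the tuple has an unprotected link, the best responses are exactly the transversals. Otherwise deleting nothing is a best response, and no deletion lowers the loss.

### B. Computing an Approximately Optimal Strategy

**Theorem 2.** *Let $b>1$. Given a $\kappa$-independent game with rational single-link damages, one can compute in polynomial time a set $S$ with*

$$|S|\le b\,k_D\qquad\text{and}\qquad\Delta(S)\le\frac{\kappa b}{b-1}\,\mathrm{OPT}.$$

*Proof.* For $x\in[0,1]^Q$, assign to each tuple $\{e,f\}$ of sample $i$, with $c^i_e\le c^i_f$, the cost

$$c^i_e\,\bigl(1-\min\{x_e,x_f\}\bigr)+(c^i_f-c^i_e)\max\{0,\,x_e-x_f\}.$$

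Let $\Phi(x)$ be the sum of these costs divided by $K$. At the indicator vector $\mathbf 1_S$, a tuple costs the smallest damage of its unprotected links, or $0$ if it has none. So $\Phi(\mathbf 1_S)$ is the objective of *IDOpt* divided by $K$, and Definition 1 gives

$$\alpha\,\Phi(\mathbf 1_S)\le\Delta(S)\le\alpha\kappa\,\Phi(\mathbf 1_S).\tag{1}$$

The function $\Phi$ is convex and piecewise linear. A linear program therefore finds its minimizer $x$ subject to $\sum_e x_e\le k_D$. By (1), $\alpha\Phi(x)\le\mathrm{OPT}$.

Let $S_\tau=\{e:x_e\ge\tau\}$. For uniform $\tau\in[0,1]$, the set $S_\tau$ contains both $e$ and $f$ with probability $\min\{x_e,x_f\}$. It contains $e$ but not $f$ with probability $\max\{0,x_e-x_f\}$. Hence

$$\int_0^1\Phi(\mathbf 1_{S_\tau})\,d\tau=\Phi(x).$$

The integrand is nonnegative, so some $\tau\in[1/b,1]$ has $\Phi(\mathbf 1_{S_\tau})\le\Phi(x)/(1-1/b)$. This set has size at most $k_D/\tau\le bk_D$, and (1) gives the bound on its damage. There are at most $q+1$ sets $S_\tau$ to compare. ∎

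Algorithm 1 summarizes the procedure, which does not need to know $\kappa$.

> **Algorithm 1: IDRound**
> 1. Compute $c^i_e$ for every tuple link of every sample.
> 2. Minimize $\Phi(x)$ over $x\in[0,1]^Q$ with $\sum_e x_e\le k_D$.
> 3. Among the sets $S_\tau$ with $1/b\le\tau\le1$, output one that minimizes $\Phi(\mathbf 1_{S_\tau})$.

### C. A Matching Lower Bound

Fix an integer $m\ge1$ and a nonincreasing loss $l$ on $\{0,\dots,m\}$ with $l(1)<l(0)$. We normalize it so that $l(0)=1$ and $l(m)=0$, which does not change ratios of damages. We write $\mu$ for the fraction of a ground set that a subset occupies.

A *covering system* consists of items $I$, resources $R$, a set $\Gamma(a)\subseteq R$ of resources *needed* by each item $a$, and a nonempty family $\mathcal T$ of $m$-element sets of items. A set $Y\subseteq R$ *covers* $a$ if $\Gamma(a)\subseteq Y$. Let $j_T(Y)$ be the number of covered items in $T$, and put

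$$F(Y)=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}l\bigl(j_T(Y)\bigr).$$

We first show that the game can simulate any such system.

**Lemma 1.** *Fix a rational $\eta\in(0,1/2]$. From a covering system one can build, in polynomial time, an integer $P$ and a positive CN game on a known network with $k_A\le m$. After scaling $\Delta$ by a positive constant, the game satisfies:*

1. $1\le\Delta(\emptyset)\le1+\eta$.
2. *For every $Y$ there is an $S$ with $|S|\le(\mu(Y)+\eta)P$ and $\Delta(S)\le F(Y)+\eta$.*
3. *For every $S$ there is a $Y$ with $\mu(Y)\le|S|/((1-\eta)P)$ and $\Delta(S)\ge F(Y)$.*

*Proof.* Join a hub $h$ to every item and to $M$ copies of every resource, and let $P=M|R|$. For each $T\in\mathcal T$, join a new node $u_T$ to the items of $T$. These links form $Q$. The set $H_D$ consists of all pairs $(u_T,h)$ and all pairs of resource copies.

The attacker has two kinds of targets:

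- Each *main* target $(u_T,h)$ has weight $1/|\mathcal T|$. Its common neighbors are the items of $T$.
- Each *check* $(a,z)$, where $z$ is a copy of a resource in $\Gamma(a)$, has weight $\nu=\eta/(|I||\mathcal T|P)$. Its only common neighbor is $h$.

We realize the weights by repeating samples, and we scale $\Delta$ to be the weighted sum of damages.

Deleting an item link $ha$ causes damage at most $|\mathcal T|$. There are at most $|I|P$ checks, so those whose item link is unprotected contribute at most $\eta$ in total. Deleting a copy link $hz$ causes damage $(P-1)(1-l(1))$. For $P\ge2$ we have $\nu(P-1)\ge\eta/(2|I||\mathcal T|)$. A polynomially large $M$ therefore satisfies

$$|I|+m|\mathcal T|\le\eta P,\qquad \eta M\cdot\nu(P-1)(1-l(1))\ge1.\tag{2}$$

For part 1, each main attacker removes all common neighbors of $(u_T,h)$, which causes damage at least $1$. Deleting the links at $u_T$ harms no other pair, so the damage is exactly $1$. The checks add at most $\eta$.

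For part 2, protect all links at covered items and at copies of resources in $Y$. The size bound follows from (2). Checks at covered items are fully protected, and the others contribute at most $\eta$. A main attacker can delete the links from $u_T$ to its uncovered items, which causes damage $l(j_T(Y))$.

For part 3, let $Y$ contain the resources with at least $(1-\eta)M$ protected copy links. This gives the bound on $\mu(Y)$. Suppose that $ha\in S$ for some uncovered item $a$. Then more than $\eta M$ checks force the deletion of a copy link, and (2) gives $\Delta(S)\ge1\ge F(Y)$. Otherwise, only covered items can have fully protected tuples. The main attacker then leaves $(u_T,h)$ at most $j_T(Y)$ common neighbors, so again $\Delta(S)\ge F(Y)$. ∎

SSEH [10] asserts that for every $\eta>0$ there is a $\delta>0$ for which the following problem on regular weighted graphs is NP-hard. Decide whether some set containing a $\delta$ fraction of the nodes has edge expansion at most $\eta$, or every such set has expansion at least $1-\eta$. We use only the following consequence.

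**Fact** (Manurangsi [11, Lemma 9]). *Assume SSEH and fix $\delta>0$. Given a bipartite graph with sides $L$ and $R$ of size $n$ each, it is NP-hard to distinguish whether it contains $K_{(1/2-\delta)n,(1/2-\delta)n}$ or contains no $K_{\delta n,\delta n}$.*

A product construction replaces $1/2$ by any other density. Write $\Gamma(X)=\bigcup_{a\in X}\Gamma(a)$.

**Lemma 2.** *Assume SSEH and fix $\lambda,\eta\in(0,1)$. Given sets $\Gamma(a)\subseteq R$ for $a\in L$, it is NP-hard to distinguish the following cases:*

1. *Some $X\subseteq L$ has $\mu(X)\ge\lambda-\eta$ and $\mu(\Gamma(X))\le\lambda+\eta$.*
2. *Every $X\subseteq L$ with $\mu(X)\ge\eta$ has $\mu(\Gamma(X))\ge1-\eta$.*

*Proof.* Choose $t$ with $2^{-t}\le\eta/2$, and apply the Fact with $\delta=\eta/(2t)$. Let $\Gamma_1(a)$ be the set of non-neighbors of $a$ in $R$. We output the system on $L^t$ and $R^t$ with $\Gamma_t(a_1,\dots,a_t)=\prod_i\Gamma_1(a_i)$.

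In the first case of the Fact, some $X$ has $\mu(X)\ge1/2-\delta$, and $Y=\Gamma_1(X)$ has $\mu(Y)\le1/2+\delta$. Let $U\subseteq\{0,1\}^t$ consist of the $\lfloor\lambda2^t\rfloor$ lexicographically largest strings. This set is closed under changing a $0$ to a $1$.

Let $X'\subseteq L^t$ contain the sequences whose pattern of membership in $X$ lies in $U$, and define $Y'\subseteq R^t$ from $Y$ in the same way. Then $\Gamma_t(X')\subseteq Y'$. The probability of $U$ under independent $p$-biased bits is nondecreasing and $t$-Lipschitz in $p$. At $p=1/2$ it is within $\eta/2$ of $\lambda$. Hence $\mu(X')\ge\lambda-\eta$ and $\mu(Y')\le\lambda+\eta$.

In the second case, we show by induction on $j$ that every $X\subseteq L^j$ with $\mu(X)\ge j\delta$ has $\mu(\Gamma_j(X))\ge(1-\delta)^j$. For $j=1$, this follows from the absence of $K_{\delta n,\delta n}$.

For $j>1$, call $a\in L$ heavy if the slice of $X$ with first coordinate $a$ has measure at least $(j-1)\delta$. At least a $\delta$ fraction of $L$ is heavy, since otherwise $\mu(X)<j\delta$. So at least a $1-\delta$ fraction of $R$ is needed by a heavy element. Over each such resource, the slice of $\Gamma_j(X)$ has measure at least $(1-\delta)^{j-1}$. This completes the induction, and taking $j=t$ proves the lemma. ∎

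**Theorem 3.** *Assume SSEH. Fix $b>1$, $\varepsilon>0$, and $m,l$ as above, and let $r=\mathbb E\,l(\mathrm{Bin}(m,1/b))$. For positive CN games on a known network with loss $l$ and $k_A\le m$, it is NP-hard to distinguish the following cases:*

1. *Some $S$ with $|S|\le k_D$ has $\mathsf{DPR}(S)\ge1-r-\varepsilon$.*
2. *Every $S$ with $|S|\le bk_D$ has $\mathsf{DPR}(S)\le\varepsilon$.*

*Proof.* Take a small rational $\eta>0$, and apply Lemma 2 with $\lambda=(1-3\eta)/b-2\eta$. Let the items be $m$ disjoint copies of $L$. Let $\mathcal T$ contain all sets with one item from each copy.

If $Y$ covers a fraction $p$ of $L$, then $F(Y)=f(p)$, where $f(p)=\mathbb E\,l(\mathrm{Bin}(m,p))$. The function $f$ is nonincreasing and $m$-Lipschitz, with $f(0)=1$ and $f(1/b)=r$. Build the game of Lemma 1, and set $k_D=\lfloor(\lambda+2\eta)P\rfloor$.

In the first case of Lemma 2, take $Y=\Gamma(X)$. Lemma 1 gives a set $S$ with $|S|\le k_D$ and

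$$\Delta(S)\le f(\lambda-\eta)+\eta\le r+(6m+1)\eta .$$

In the second case, let $|S|\le bk_D$. The set $Y$ from Lemma 1 has $\mu(Y)\le(1-3\eta)/(1-\eta)<1-\eta$. It therefore covers less than an $\eta$ fraction of $L$, and $\Delta(S)\ge1-m\eta$.

Since $1\le\Delta(\emptyset)\le1+\eta$, the theorem follows for small enough $\eta$. ∎

**Corollary 1.** *Assume SSEH and P ≠ NP, and fix $b>1$. Consider polynomial-time algorithms that use at most $bk_D$ reliable queries and guarantee $\Delta(S)\le\rho\cdot\mathrm{OPT}$ for a constant $\rho$.*

1. *For every rational $\kappa\ge1$, the smallest achievable $\rho$ on $\kappa$-independent games is exactly $\kappa b/(b-1)$.*
2. *For each metric in Table I, on positive games with $k_A=1$ and the threshold loss, it is exactly $b/(b-1)$. The lower bound holds even when the observed graph is a known tree.*
3. *On positive CN games with $k_A\le m$ and the exponential loss, with $e^\beta>1$ rational, $\rho=2e^{\beta m}b/(b-1)$ is achievable. No $\rho<e^{m(1-e^{-\beta})/b}$ is achievable.*

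*Proof.* For constant $m$, we can evaluate $\Delta(S)$ by enumerating the attacks. An algorithm with $\rho<1/r$ would therefore distinguish the two cases of Theorem 3 for small $\varepsilon$. So $\rho\ge1/r$. All upper bounds will come from Theorem 2.

For part 1, take $m\ge2$ and the convex loss

$$l_\kappa(0)=1,\qquad l_\kappa(j)=\frac{m-j}{\kappa m}\quad(1\le j\le m).$$

We verify that the games of Lemma 1 are then $\kappa$-independent with $\alpha=1$. A transversal of a check has at most one link, so its estimate is exact. A transversal of a main target affects only pairs $(u_T,h)$, and its links lie at distinct items. Suppose that such a pair loses $j$ common neighbors. Its estimated damage is $j/(\kappa m)$. Its true damage is the same if $j<m$, and $\kappa$ times larger if $j=m$. For this loss,

$$r=\frac1\kappa\Bigl(1-\frac1b\Bigr)+\Bigl(1-\frac1\kappa\Bigr)\Bigl(1-\frac1b\Bigr)^m,$$

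which tends to $(b-1)/(\kappa b)$ as $m$ grows.

For part 2, take $m=1$, so that $r=1-1/b$. The observed graph is then a tree, and every target pair has one common neighbor. Under the threshold loss, $\Delta$ is therefore the same for all nine metrics.

For part 3, the normalized loss is at most $e^{-\beta j}$. Hence

$$r\le\bigl(1-(1-e^{-\beta})/b\bigr)^m\le e^{-m(1-e^{-\beta})/b}.$$

For the upper bound, consider a pair of $H_D$ with initial loss $l_0$. Suppose that a transversal has $j\le m$ links on the two-link paths joining this pair. It then removes $j'$ common neighbors, where $j/2\le j'\le j$. The true damage is $l_0(e^{\beta j'}-1)$, and the estimate is $jl_0(e^\beta-1)$. For $j\ge1$ their ratio lies in $[1/2,e^{\beta m}]$, so the game is $2e^{\beta m}$-independent. ∎

In the games of part 2, the integer program of *IDOpt* is exactly the analyst's problem. Letting $b$ approach $1$ in Theorem 3 shows that, under SSEH, it is NP-hard to tell whether its optimal solution prevents almost all of the damage or almost none.

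Finally, the dependence on $\kappa$ is necessary even without SSEH.

**Proposition 1.** *Fix $b\ge1$ and $\varepsilon\in(0,1)$. For positive CN games on a known network, it is NP-hard to distinguish whether $k_D$ queries achieve $\mathsf{DPR}\ge1-r-\varepsilon$, or every set of at most $bk_D$ queries has $\mathsf{DPR}\le\varepsilon$. This holds with $r=1/\kappa$ for $\kappa$-independent games, and with $r=0$ for the exponential loss with any fixed $\beta>0$.*

*Proof.* We use Label Cover [15], [16]. An instance is a bipartite graph with a map $\pi_e:[\sigma]\to[\sigma]$ on each edge $e=(u,v)$. A labeling of the nodes satisfies $e$ if $\pi_e$ maps the label of $u$ to that of $v$. For every $\gamma>0$ there is a constant $\sigma$ for which it is NP-hard to distinguish whether all edges can be satisfied or at most a $\gamma$ fraction can. Set $B=32b/\varepsilon$ and $\gamma=\varepsilon/(4B^2)$.

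Create $\deg(v)$ resources for each node $v$ and each label. For each edge $e=(u,v)$ and label $i$, create $t$ items that need all resources of $(u,i)$ and $(v,\pi_e(i))$. The $m=\sigma t$ items of an edge form a member of $\mathcal T$. Apply Lemma 1 with $\eta\le\min\{1/(2\sigma),\varepsilon/2\}$, and set $k_D=\lfloor2P/\sigma\rfloor$.

A satisfying labeling gives a set $Y$ with $\mu(Y)=1/\sigma$ and $F(Y)\le l(t)$. For the loss $l_\kappa$ we have $l(t)\le1/\kappa$. For the exponential loss we choose $t$ so that $l(t)\le e^{-\beta t}\le\varepsilon/2$. Lemma 1 now gives the first case.

Suppose instead that at most a $\gamma$ fraction of the edges can be satisfied, and let $|S|\le bk_D$. The set $Y$ from Lemma 1 has $\mu(Y)\le4b/\sigma$. Give each node the list of labels whose resources all lie in $Y$. The two lists of an edge have total size at most $8b$ on average. So they have total size at most $B$ on all but an $\varepsilon/4$ fraction of the edges.

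Random labels from the lists satisfy each such edge that has a covered item with probability at least $1/B^2$. Hence at most an $\varepsilon/4+\gamma B^2=\varepsilon/2$ fraction of the edges have a covered item. It follows that $\Delta(S)\ge1-\varepsilon/2\ge(1-\varepsilon)\Delta(\emptyset)$. ∎

## VII. Conclusion

We have studied the worst-case guarantees available to an analyst who defends link prediction with reliable queries. Under the threshold loss, two deletions already make it NP-hard to improve substantially on verifying every query, even when a very small perfect defense exists. For $\kappa$-independent games, $b$ times the budget yields the factor $\kappa b/(b-1)$, and improving this factor is NP-hard under SSEH.

Our algorithm does not cover negative damages, which arise when a deletion helps the analyst. It also remains open whether the random graph models used in [1] admit better guarantees than the worst case.
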